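# Which External Cohorts Can a Small Cohort Borrow From? The Exact Bias–Variance Frontier for Learned Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Small clinical cohorts are often analyzed by reweighting patients from larger external cohorts, with weights learned by regressing the cohort label on covariates and outcomes. The aim is unbiased inference to which each cohort adds some precision. We determine how much of this is attainable under a correctly specified logistic model with continuous features, allowing both cohort-specific and shared coefficients. Exact unbiasedness rules out borrowing from any cohort whose shift is unknown. If the bias may be as large as $\exp(-e^{\kappa N})$, the cohorts split into blocks, through the partition that minimizes a conditional entropy plus $\kappa$ times a rank. The smallest asymptotic variance is then the efficiency bound of the model that links cohorts only within blocks, and so is a staircase in $\kappa$. One set of nonnegative weights attains it for every bounded estimand without knowing the partition. Cohort contributions can be far from additive: every family of sets of cohorts that is closed under enlargement occurs as the family of sets that help.

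## 1 Introduction

Of the 6,966 lung sepsis patients analyzed by Guha, Xu and Li (2025), only 408 come from the Northeastern United States. Their method, TRANSLATE, reweights the other patients to resemble this *anchor cohort*. They show that its effective sample size (ESS) is asymptotically a sum over cohorts, and they describe the resulting inference as unbiased and more precise than an anchor-only analysis. For estimated weights, their supporting result is asymptotic normality. This raises a question: *if the weights must be learned and the bias must stay below a stated tolerance, which external cohorts can be used, and what are they worth?*

When the cohort-label regression is logistic, the data follow the density ratio model of Anderson (1979). Its efficiency gains are well understood (Qin, 1998; Chen and Liu, 2013), including for a very small target sample (Zhang and Chen, 2023; Chen, 2026). In other models, best unbiased estimators are known to be capable of asymptotic inefficiency (Pfanzagl, 1993; Mattner, 1996). Variance bounds under a bias constraint have been developed mainly for white noise and high-dimensional models (Low, 1995; Derumigny and Schmidt-Hieber, 2023).

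However, these results do not describe what lies between exact unbiasedness and full efficiency in a multi-cohort study. We determine that frontier, with exact constants and over all estimators. Its main feature is a sequence of intermediate regimes in which some cohorts are used fully and others receive no weight.

Several ideas come from elsewhere. Our weights minimize a sum of squares under balance constraints, as in Zubizarreta (2015). The lower bound tests an estimator against combinations of likelihood ratios, following Barankin (1949). Random subset sums behave like hash functions (Impagliazzo and Naor, 1996; Borgs, Chayes and Pittel, 2001), which permits counting arguments in the style of Slepian and Wolf (1973). For the usual multinomial model, our partitions form the principal sequence of Narayanan (1991). Related partition formulas arise in secret key agreement (Csiszár and Narayan, 2004), clustering (Chan et al., 2016), pooled data (Scarlett and Cevher, 2017) and multi-view matching (Wang and Hu, 2026). Those works do not concern bias.

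Section 2 constructs the weights and states the frontier. Section 3 gives exact examples, Section 4 returns to the sepsis study, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Moment-Balanced Optimal Reweighting (MOOR)

Let $(S_i,Z_i)$, $i=1,\dots,N$, be i.i.d. with law $P$. The cohort label is $S\in\{0,\dots,J\}$, with $0$ the anchor, and $Z$ collects covariates and outcomes. Write $\pi_s=P(S=s)$ and $\theta_s(z)=P(S=s\mid Z=z)$, and let $\pi_A,\theta_A$ be their sums over a set $A$ of cohorts. We assume

$$\log\{\theta_s(z)/\theta_0(z)\}=\alpha_s+\beta' M_sT(z),\tag{1}$$

where the features $T(z)\in\mathbb R^d$ and the $D\times d$ matrices $M_s$ are known, and $M_0=0$.

In the *unrestricted model*, $D=Jd$ and $\beta'M_sT=\beta_s'T$; this is multinomial logistic regression. Other choices let a cohort differ from the anchor in selected features only, or let cohorts share a shift.

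Let $\mathcal M$ contain all laws that satisfy (1) with $\alpha\in\mathbb R^J$ and $\beta$ in a fixed bounded open set, and under which $Z$ has a density with respect to a fixed $\sigma$-finite measure. The asymptotic results use the following condition on the true law $P\in\mathcal M$ only.

**Condition C.** $E|T(Z)|^2<\infty$, and $T(Z)$ has a Lebesgue density $p$ satisfying $\int|p(x+h)-p(x)|\,dx\le C|h|^a$ for some $a\in(0,1]$.

Nondegenerate Gaussian features satisfy Condition C.

### 2.1 Stage 1: Constructing the weights

#### 2.1.1 Balance over relabelings

Put $T_i=T(Z_i)$, and write $\mathbf S,\mathbf Z,\mathbf T$ for the full samples. For a labeling $\sigma\in\{0,\dots,J\}^N$, let $n(\sigma)$ be its vector of cohort sizes, and set

$$t(\sigma)=\sum_iM_{\sigma_i}T_i,\qquad v_i(\sigma)=1\{\sigma_i=0\}/n_0(\sigma).$$

Thus $v$ gives the anchor-only weights; we take $v_i=1/N$ if $n_0=0$. Under (1),

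$$P\{\mathbf S=\sigma\mid\mathbf Z,\ n(\mathbf S)=n\}\propto e^{\beta't(\sigma)}\,1\{n(\sigma)=n\}.\tag{2}$$

Weights that agree with $v$ on average against polynomials in $t$ therefore have little bias. Among them we seek a large ESS, which is $|w|^{-2}$ for weights summing to one.

**Algorithm 1 (MOOR weights at level $\kappa>0$).**

1. Set $\rho=e^{-\sqrt N}$ and $k=\lceil e^{\kappa N}\rceil$.
2. Group the labelings into *classes* by the value of $(n(\sigma),\lfloor t(\sigma)/\rho\rfloor)$. Let $K$ be the class of $\mathbf S$.
3. Choose probability vectors $w(\sigma)\in\mathbb R^N$, $\sigma\in K$, to minimize $\sum_{\sigma\in K}|w(\sigma)|^2$ subject to
$$\sum_{\sigma\in K}q(t(\sigma))\{w(\sigma)-v(\sigma)\}=0\quad\text{for every polynomial $q$ of degree at most $k$}.\tag{3}$$
4. Output $w=w(\mathbf S)$.

The program is strictly convex and $v$ is feasible, so it has a unique solution.

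#### 2.1.2 The borrowing partition

For a partition $\mathcal P$ of the cohorts, let $\mathcal P(s)$ be the block containing $s$. Let $W_{\mathcal P}\subset\mathbb R^D$ be the span of the columns of all $M_s-M_{s'}$ with $s,s'$ in a common block. Define

$$H(\mathcal P)=-E\log\theta_{\mathcal P(S)}(Z),\qquad R(\mathcal P)=\dim W_{\mathcal P},\qquad F_\kappa(\mathcal P)=H(\mathcal P)+\kappa R(\mathcal P).$$

Here $H(\mathcal P)$ is the smallest log-loss for predicting a subject's block. Call $\kappa>0$ *critical* if $F_\kappa$ has several minimizers. Otherwise let $\mathcal P_\kappa$ be the minimizer and $B_\kappa$ its block containing the anchor.

**Theorem 2.1.**

1. *There are at most $J$ critical values, and $\mathcal P_{\kappa'}$ refines $\mathcal P_\kappa$ when $\kappa<\kappa'$.*
2. *For large $N$, under every law in $\mathcal M$,*
$$\big\|E[w-v(\mathbf S)\mid\mathbf Z,n(\mathbf S)]\big\|_1\le\exp(-e^{\kappa N}).$$
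3. *Under Condition C and for noncritical $\kappa$, the total weight on cohorts outside $B_\kappa$ tends to zero in probability, and*
$$\frac{|w|^{-2}}N\xrightarrow{p}\frac{\pi_0^2}{E[\theta_0^2(Z)/\theta_{B_\kappa}(Z)]}.$$

Two points deserve comment. *First*, the algorithm is given neither $\theta$ nor $\mathcal P_\kappa$; the selection of cohorts results from maximizing the ESS. *Second*, the criterion has an informal interpretation. The bias tolerance forces an estimator to condition on $t$ to resolution $e^{-\kappa N}$. Relabelings within the blocks of $\mathcal P$ that reproduce $t$ this closely number about $e^{N\{\mathrm{const}-F_\kappa(\mathcal P)\}}$, and the largest such family dominates.

### 2.2 Stage 2: Estimating features of the anchor cohort

For measurable $\Phi$ with $|\Phi|\le1$, the target is $\lambda=E[\Phi(Z)\mid S=0]$. The MOOR and anchor-only estimators are

$$\hat\lambda=\sum_iw_i\Phi(Z_i),\qquad\hat\lambda_0=\sum_iv_i(\mathbf S)\Phi(Z_i).$$

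For any estimator $\delta$, define

$$\operatorname{Bias}(\delta)=\sup_{P'\in\mathcal M}\ \max_{n:\,n_0\ge1}\big|E_{P'}[\delta\mid n(\mathbf S)=n]-\lambda(P')\big|.$$

Let $\varphi=1\{S=0\}\{\Phi(Z)-\lambda\}/\pi_0$, and let $\varphi_{\mathcal P}$ be its projection in $L^2(P)$ onto the closed subspace

$$\mathcal T_{\mathcal P}=\{g(\mathcal P(S),Z)+c_S+b'M_ST(Z):\ g\in L^2,\ c\in\mathbb R^{J+1},\ b\in\mathbb R^D\}.$$

Put $V(\mathcal P)=E\varphi_{\mathcal P}^2$. The centered elements of $\mathcal T_{\mathcal P}$ form the tangent space of the model that imposes the odds in (1) only between cohorts in a common block. Hence $V(\mathcal P)$ is that model's efficiency bound.

**Theorem 2.2.**

1. *Suppose $(M_s-M_{s'})T(Z)$ has no atoms for $s\ne s'$. For every $N$, an estimator that is symmetric in the subjects and has zero bias equals $\hat\lambda_0$ almost surely on $\{n_0\ge1\}$. Consequently $\hat\lambda_0$ has minimum variance, given the cohort sizes, among all estimators with zero bias.*

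*For Parts 2 and 3, assume Condition C and let $\kappa$ be noncritical.*

2. *If $\operatorname{Bias}(\delta_N)\le\exp(-e^{\kappa N})$ for large $N$, then*
$$\liminf_{N\to\infty}N\,E(\delta_N-\lambda)^2\ge V(\mathcal P_\kappa).$$
3. *The MOOR estimator satisfies this bias bound, and*
$$\sqrt N(\hat\lambda-\lambda)-N^{-1/2}\sum_i\varphi_{\mathcal P_\kappa}(S_i,Z_i)\to0\quad\text{in }L^2.$$
*In particular, $N\,E(\hat\lambda-\lambda)^2\to V(\mathcal P_\kappa)$.*

**Corollary 2.3.** *In the unrestricted model under Condition C, $\mathcal P_\kappa$ minimizes $H(\mathcal P)-d\kappa|\mathcal P|$, and $V(\mathcal P_\kappa)$ is the efficiency bound obtained by discarding all cohorts outside $B_\kappa$. It increases strictly whenever $B_\kappa$ shrinks, unless $\Phi$ is almost surely affine in $T$.*

Three consequences follow. (i) For small $\kappa$ there is one block, and MOOR is semiparametrically efficient. (ii) For large $\kappa$ and distinct $M_s$, all blocks are singletons, and the anchor-only variance cannot be improved. (iii) The weights do not depend on $\Phi$, so Part 3 gives joint asymptotic normality for several features and, by the delta method, for smooth functions of them.

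## 3 Analytical Study

Consider the unrestricted model when, unknown to the analyst, all cohorts have the same distribution. Let $r_\Phi^2$ be the squared multiple correlation of $\Phi$ with $T$. Projecting the affine part of $\Phi$ and its residual separately gives

$$V(\mathcal P_\kappa)=\operatorname{Var}(\Phi)\left\{\frac{r_\Phi^2}{\pi_0}+\frac{1-r_\Phi^2}{\pi_{B_\kappa}}\right\}.$$

For $\pi=(0.2,0.7,0.1)$ and $r_\Phi=0$, the frontier is as follows, with thresholds rounded.

| Range of $d\kappa$ | $\mathcal P_\kappa$ | $V/\operatorname{Var}(\Phi)$ |
|---|---|---|
| below 0.325 | $\{0,1,2\}$ | 1 |
| 0.325 to 0.477 | $\{0,1\},\{2\}$ | 10/9 |
| above 0.477 | $\{0\},\{1\},\{2\}$ | 5 |

If cohort contributions were additive, cohorts that are useless separately would be useless together. The next result shows that monotonicity is the only general restriction. Its construction adapts the secret sharing scheme of Ito, Saito and Nishizeki (1987).

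**Corollary 3.1.** *Let $\mathcal A$ be any family of nonempty subsets of $\{1,\dots,J\}$ that is closed under taking supersets, and let $\epsilon\in(0,1)$. There are a model (1), a law $P$ satisfying Condition C, and $\kappa>0$ with the following property. In the study that samples only the anchor and a nonempty set $A$ of external cohorts, $\kappa$ is noncritical, and for every $\Phi$ the optimal variance $V(\mathcal P_\kappa)$*

- *equals the anchor-only variance if $A\notin\mathcal A$;*
- *is at most $\epsilon$ times the anchor-only variance if $A\in\mathcal A$.*

## 4 Implications for the Northeast Cohort

We do not reanalyze the sepsis data, but the reported prevalence $\pi_0=0.06$ already bounds the last step of the frontier. In the unrestricted model, separating the anchor from its block lowers $R$ by $d$ and raises $H$ by at most the binary entropy of $\pi_0$, which is just under $0.227$. Under our assumptions, no external region can therefore help when $d\kappa>0.227$, however similar it is to the Northeast.

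Practical tolerances are far looser. Even a tolerance of $e^{-N}$ eventually lies in the fully efficient regime, so a claim of *nearly* unbiased borrowing can be met to extreme accuracy. Exact unbiasedness cannot be combined with any gain. That statement idealizes the features as continuous; Brazzale and Davison (2008) document how strongly exact conditioning depends on rounding.

## 5 Discussion

A bias tolerance acts by removing the model's links between certain groups of cohorts. The groups are determined by entropy and rank, and they need not reflect any additive measure of a cohort's value.

The results have several limits. Algorithm 1 has exponential size, so it establishes attainability and is not a practical procedure. We assume that (1) is correct and that the prevalences and dimensions are fixed. We do not treat the finitely many critical values. Condition C excludes discrete features and the functionally dependent features of quadratic discriminant analysis. In the unrestricted model, Part 1 of Theorem 2.2 still covers these cases as long as $T(Z)$ has no atoms.

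## Supplementary Material

Throughout, $C$ and $c$ denote positive constants not depending on $N$. A sequence is *negligible* if it is $O(N^{-j})$ for every $j$. Asymptotic arguments take $N$ large. We use two published results.

- **Jackson's theorem.** A $\Lambda$-Lipschitz function on a cube of side $a$ in $\mathbb R^D$ is uniformly within $C_D\Lambda a/k$ of a polynomial of degree at most $k$.
- **Tube bound** (Basu and Lerario, 2021, Theorem 1.1). The points within distance $\varepsilon$ of the zero set of a nonzero polynomial of degree at most $k$ on $\mathbb R^R$ fill at most a fraction $C_Rk\varepsilon/a$ of any ball of radius $a$.

The weights are measurable, because they are semialgebraic in $\mathbf T$ on every bounded box.

### S1 Proof of Theorem 2.1, Parts 1 and 2

*Part 1.* Let $\vee$ denote the finest common coarsening and $\wedge$ the coarsest common refinement. Both $H$ and $R$ satisfy

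$$f(\mathcal P\vee\mathcal P')+f(\mathcal P\wedge\mathcal P')\le f(\mathcal P)+f(\mathcal P').$$

For $H$ this is submodularity of conditional entropy. For $R$ it follows from $W_{\mathcal P\vee\mathcal P'}=W_{\mathcal P}+W_{\mathcal P'}$ and $W_{\mathcal P\wedge\mathcal P'}\subset W_{\mathcal P}\cap W_{\mathcal P'}$.

Let $\mathcal P$ minimize $F_\kappa$ and $\mathcal P'$ minimize $F_{\kappa'}$, with $\kappa\le\kappa'$. Then

$$F_\kappa(\mathcal P\vee\mathcal P')+F_{\kappa'}(\mathcal P\wedge\mathcal P')\le F_\kappa(\mathcal P)+F_{\kappa'}(\mathcal P')-(\kappa'-\kappa)\{R(\mathcal P\vee\mathcal P')-R(\mathcal P)\}.$$

So $\mathcal P\vee\mathcal P'$ minimizes $F_\kappa$. If $\kappa<\kappa'$, it has the same $R$ as $\mathcal P$, and hence the same $H$. Since all $\theta_s>0$, strict coarsening lowers $H$. Thus $\mathcal P\vee\mathcal P'=\mathcal P$, which is the nesting claim.

The case $\kappa=\kappa'$ shows that each critical value has two distinct comparable minimizers. These pairs form a chain, and a chain of partitions has at most $J$ strict steps.

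*Part 2.* Fix $\sigma^0\in K$. Uniformly over the model, $|\beta'\{t(\sigma)-t(\sigma^0)\}|\le C\rho\le1/4$ on $K$. In (2), expand the exponential of this quantity to degree $k$. The polynomial part contributes zero by (3). Since $\|w-v\|_1\le2$, the conditional mean of $w-v$ given $(\mathbf Z,K)$ has $\ell^1$ norm at most $2e^{1/2}4^{-k-1}\le e^{-k}$. ∎

### S2 An auxiliary law

Assume Condition C, fix a noncritical $\kappa$, and write $\mathcal P=\mathcal P_\kappa$, $B=B_\kappa$, $W=W_{\mathcal P}$ and $R=R(\mathcal P)$. Choose $0<\kappa_-<\kappa<\kappa_+$ and $\eta>0$ such that

$$F_{\kappa_\pm}(\mathcal Q)\ge F_{\kappa_\pm}(\mathcal P)+6\eta\quad\text{for all }\mathcal Q\ne\mathcal P.\tag{4}$$

Set $\varepsilon_\pm=e^{-\kappa_\pm N}$. Write $\mathcal Q(\sigma)=(\mathcal Q(\sigma_i))_{i\le N}$, and let $H_*$ be the value of $H$ at the partition into singletons.

Let $s^*$ be the least element of $\mathcal P(s)$. Decompose $t=t^0+x$, where

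$$t^0(\sigma)=\sum_iM_{\sigma_i^*}T_i,\qquad x(\sigma)=\sum_i(M_{\sigma_i}-M_{\sigma_i^*})T_i\in W.$$

The term $t^0$ depends on $\sigma$ only through $\mathcal P(\sigma)$. Identify $W$ isometrically with $\mathbb R^R$. A *cell* is a cube of the grid of side $\rho$ in $\mathbb R^R$.

Put $\rho_0=\sqrt\rho$ and write $T_i=\rho_0(L_i+\xi_i)$ with $L_i\in\mathbb Z^d$ and $\xi_i\in[0,1)^d$. Let $P^\circ$ keep the law of $(\mathbf S,\mathbf L)$ and make the $\xi_i$ independent uniforms, independent of $(\mathbf S,\mathbf L)$.

If $\bar f$ averages an integrable $f$ over the cubes of a grid of side $a$ in $\mathbb R^j$, then

$$\|f-\bar f\|_1\le a^{-j}\int_{|h|_\infty\le a}\|f(\cdot+h)-f\|_1\,dh.\tag{5}$$

Each $\theta_s$ is a bounded Lipschitz function of $T$. Applying (5) to $\theta_sp$ and using Condition C shows that the laws of $(\mathbf S,\mathbf T)$ under $P$ and $P^\circ$ are at negligible total variation distance.

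Let $\bar\theta_A(L)=P(S\in A\mid L)$. Call $\sigma$ *typical* if $\max_i|\rho_0L_i|\le e^{\sqrt N}$ and

$$\Big|N^{-1}\sum_i\log\bar\theta_{\mathcal Q(\sigma_i)}(L_i)+H(\mathcal Q)\Big|\le\eta\quad\text{for every partition }\mathcal Q.$$

Since $\log\theta_A$ is Lipschitz in $T$, we have $\log\bar\theta_A=\log\theta_A+O(\rho_0)$. The nonnegative variable $-\log\theta_{\mathcal Q(S)}(Z)$ has an exponential moment, because $E[1/\theta_{\mathcal Q(S)}(Z)]=|\mathcal Q|$. Chernoff's and Markov's inequalities now show that $\mathbf S$ is typical outside an event of negligible probability.

If $\sigma$ is typical and $\mathcal Q$ refines $\mathcal Q'$, then

$$P^\circ\{\mathcal Q(\mathbf S)=\mathcal Q(\sigma)\mid\mathbf T,\ \mathcal Q'(\mathbf S)=\mathcal Q'(\sigma)\}=e^{-N\{H(\mathcal Q)-H(\mathcal Q')\pm2\eta\}}.\tag{6}$$

Given two labelings and $j\in\{1,2\}$, join cohorts $s\ne s'$ when at least $j$ subjects have $\{\sigma_i,\sigma_i'\}=\{s,s'\}$. Let $\mathcal Q_j(\sigma,\sigma')$ be the partition into connected components.

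**Lemma 1.** *Under $P^\circ$, the orthogonal projection of $\sum_i(M_{\sigma_i}-M_{\sigma_i'})\xi_i$ onto $W_{\mathcal Q_j(\sigma,\sigma')}$ has a density bounded by $C$. For $j=2$ this density is also $C$-Lipschitz.*

*Proof.* Select one subject for each edge. The sum of their terms is the image of a uniform point of a cube under one of finitely many linear maps onto $W_{\mathcal Q_j}$. Its density is bounded. Translating that density by $h$ changes it by at most $C|h|$ in $L^1$, since the translation lifts to one of the cube. For $j=2$ there are two disjoint selections, and the convolution of their densities is Lipschitz. Adding the remaining independent terms preserves both properties. ∎

### S3 The block labels can be recovered

**Lemma 2.** *There is a map $\Psi(\boldsymbol\tau,y)$ with values in $\mathcal P^N\cup\{\mathrm{fail}\}$, equivariant under permutations of subjects, with the following property. Outside an event of negligible probability, $\Psi(\boldsymbol\tau,y)=\mathcal P(\mathbf S)$ whenever*

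$$\lfloor\tau_i/\rho_0\rfloor=L_i\ \text{ and }\ |\tau_i-T_i|\le\varepsilon_-^2\ \text{ for all }i,\qquad|y-t(\mathbf S)|\le\varepsilon_-.$$

*Proof.* Use $\lfloor\boldsymbol\tau/\rho_0\rfloor$ to decide typicality, and list the typical $\sigma$ with $|\sum_iM_{\sigma_i}\tau_i-y|\le3\varepsilon_-$. Output the value of $\mathcal P(\sigma)$ held by a strict majority, and fail if there is none.

Let $N_{\rm good}$ count the typical $\sigma$ with $\mathcal P(\sigma)=\mathcal P(\mathbf S)$ and $|t(\sigma)-t(\mathbf S)|\le\varepsilon_-$. Let $N_{\rm bad}$ count those with $\mathcal P(\sigma)\ne\mathcal P(\mathbf S)$ and $|t(\sigma)-t(\mathbf S)|\le5\varepsilon_-$. It suffices to show that $N_{\rm good}>N_{\rm bad}$ outside an event of negligible $P^\circ$-probability. Put $e_*=H_*-F_{\kappa_-}(\mathcal P)$.

For a bad $\sigma$, the partition $\mathcal Q=\mathcal Q_1(\sigma,\mathbf S)$ satisfies $\mathcal Q(\sigma)=\mathcal Q(\mathbf S)$, so $\mathcal Q\ne\mathcal P$. By (6), at most $e^{N\{H_*-H(\mathcal Q)+2\eta\}}$ typical labelings yield a given $\mathcal Q$. Given $(\mathbf S,\mathbf L)$, each meets the distance requirement with probability at most $C(\varepsilon_-/\rho_0)^{R(\mathcal Q)}$, by Lemma 1. Then (4) gives

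$$E^\circ N_{\rm bad}\le e^{N\{e_*-4\eta+o(1)\}}.$$

So $N_{\rm bad}<e^{N(e_*-3\eta)}$ except with exponentially small probability.

Now condition on $(\mathbf T,\mathcal P(\mathbf S))$, and consider the typical labelings with these block labels. Their points $x(\sigma)$ lie in $e^{N\{\kappa_-R+o(1)\}}$ disjoint sets of diameter at most $\varepsilon_-$. By (6), each labeling has probability at most $e^{-N\{H_*-H(\mathcal P)-2\eta\}}$. Hence the probability that $\mathbf S$ is typical and its set holds fewer than $e^{N(e_*-3\eta)}$ such labelings is at most $e^{-N\{\eta-o(1)\}}$. All labelings in that set are good. ∎

### S4 Fine position reveals almost nothing more

Suppose $R\ge1$. Let $U$ be an independent uniform point of $[0,1]^R$, and put $\tilde x=x(\mathbf S)+\varepsilon_+U$. Fix a subject $i$. Let $f$ be the conditional density of $\tilde x$ given $\mathcal H=(\mathbf T,\mathcal P(\mathbf S),n(\mathbf S),S_i)$, and let $\bar f$ be its average over cells.

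**Lemma 3.** *$E\|f-\bar f\|_1$ is negligible.*

*Proof.* By (5), it suffices to bound $E\|f(\cdot+h)-f\|_1$ uniformly over $|h|_\infty\le\rho$. This quantity is twice the total variation distance between the laws of $(\mathcal H,\tilde x)$ and $(\mathcal H,\tilde x-h)$. We may therefore work under $P^\circ$ and discard atypical labelings.

Condition on $(\mathbf L,\mathcal P(\mathbf S))$, and let $p_\sigma$ be the conditional probability of a typical $\sigma$. Write $x(\sigma)/\rho_0=\Lambda(\sigma)+Y(\sigma)$, the contributions of the $L_j$ and of the $\xi_j$ respectively. Group the typical labelings by $(n(\sigma),\sigma_i,\Lambda(\sigma))$. There are $e^{o(N)}$ groups, because $\Lambda$ is determined by the cohort sums of the integer vectors $L_j$. The groups do not depend on $\boldsymbol\xi$.

Let $\varepsilon_0=\varepsilon_+/\rho_0$, and let $u$ be the density of $\varepsilon_0U$. For a group $G$, put

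$$f_G=\sum_{\sigma\in G}p_\sigma u(\cdot-Y(\sigma)),\qquad p_G=\sum_{\sigma\in G}p_\sigma.$$

We must bound $\sum_GE^\circ\|f_G(\cdot+h')-f_G\|_1$, where $h'=h/\rho_0=O(\rho_0)$. With $u_2=u*u(-\,\cdot)$ and $\Delta=Y(\sigma)-Y(\sigma')$,

$$\|f_G(\cdot+h')-f_G\|_2^2=\sum_{\sigma,\sigma'\in G}p_\sigma p_{\sigma'}\{2u_2(\Delta)-u_2(\Delta+h')-u_2(\Delta-h')\}.$$

The partition $\mathcal Q=\mathcal Q_2(\sigma,\sigma')$ refines $\mathcal P$. If $\mathcal Q=\mathcal P$, the Lipschitz part of Lemma 1 bounds the mean of the braces by $C\rho_0$.

If $\mathcal Q\ne\mathcal P$, Lemma 1 bounds that mean by

$$2E^\circ u_2(\Delta)\le C\varepsilon_0^{R(\mathcal Q)-R}\le Ce^{N\kappa_+\{R-R(\mathcal Q)\}}.$$

Moreover, $\mathcal Q(\sigma')$ differs from $\mathcal Q(\sigma)$ in at most $(J+1)^2$ positions. For fixed $\sigma$, (6) therefore bounds the total mass of these $\sigma'$ by $N^Ce^{-N\{H(\mathcal Q)-H(\mathcal P)-2\eta\}}$. By (4), all pairs with $\mathcal Q\ne\mathcal P$, over all groups, contribute at most $e^{-3\eta N}$.

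Each $f_G$ is supported in a ball of radius $CN$. The Cauchy–Schwarz inequality gives

$$\sum_GE^\circ\|f_G(\cdot+h')-f_G\|_1\le N^C\Big\{\sqrt{\rho_0}\sum_Gp_G+\big(e^{o(N)}e^{-3\eta N}\big)^{1/2}\Big\},$$

which is negligible. ∎

Consequently, if a set determined by $\mathcal H$ fills a uniformly negligible fraction of every cell, it contains $\tilde x$ with negligible probability. In particular,

$$P\{x(\mathbf S)\text{ lies within }C\rho^2\text{ of a cell boundary}\}\text{ is negligible}.\tag{7}$$

For $R=0$ there are no boundaries, and (7) is trivial.

### S5 Proof of Theorem 2.1, Part 3

Write $v=v(\mathbf S)$, and define

$$\mathcal G=(\mathbf T,\mathcal P(\mathbf S),n(\mathbf S),\lfloor x(\mathbf S)/\rho\rfloor),\qquad m=E[v\mid\mathcal G].$$

**Lemma 4.** *$E|w-m|^2$ is negligible.*

*Proof.* Since $E\langle v-m,m\rangle=0$,

$$E|w-m|^2=E\langle w-v,w\rangle-E\langle w-v,m\rangle+E\langle v-m,w\rangle.$$

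We treat the three terms in turn. Auxiliary polynomials are chosen with $\mathbf T$ held fixed, so no measurable selection is needed. By (2), given $\mathbf T$ and the class $K$, every labeling in $K$ has probability $\{1+O(\rho)\}/|K|$.

*First term.* Since $v$ is feasible, optimality gives $\sum_K\langle w-v,w\rangle\le0$. The term is thus at most $C\rho$.

*Second term.* Fix $\mathbf T$ and $n$. Let $\Gamma(y)\in[0,1]^N$ be the value of $m$ when the block labels are $\Psi(\mathbf T,y)$ and $x$ is the projection of $y-t^0$ onto $W$. Set $\Gamma(y)=0$ if this is undefined. By Lemma 2 and (7), outside an event of negligible probability, $\Gamma=m$ throughout the ball of radius $\varepsilon_-$ about $t(\mathbf S)$.

Averaging $\Gamma$ over balls of radius $\varepsilon_-$ makes each coordinate $C/\varepsilon_-$-Lipschitz. On the cube defining $K$, Jackson's theorem approximates this average by a vector $q$ of polynomials of degree at most $k$, with negligible error $C\rho/(k\varepsilon_-)$. By (3), $\sum_K\langle w-v,q(t)\rangle=0$. So the second term is negligible.

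*Third term.* The program has only linear constraints, so Lagrange multipliers exist for (3). Hence

$$w(\sigma)=\operatorname{proj}\{q^K(t(\sigma))\},$$

where $q^K$ is a vector of $N$ polynomials of degree at most $k$ and $\operatorname{proj}$ is Euclidean projection onto the probability simplex. Put $q^K=0$ for empty classes. Given $(\mathbf T,\mathcal P(\mathbf S),n)$, we thus have $w=\omega(x(\mathbf S))$, where

$$\omega(x)=\operatorname{proj}\{q^{K(x)}(t^0+x)\}$$

and $K(x)$ is the class indexed by $(n,\lfloor(t^0+x)/\rho\rfloor)$. If $R=0$, then $w$ is a function of $\mathcal G$ and the third term vanishes. Suppose $R\ge1$.

The projection has the form $\operatorname{proj}(y)_j=(y_j-a)_+$ with $a\ge\max_ly_l-1$. It is therefore unchanged when each $y_j$ is replaced by $\min_l\operatorname{clip}(y_j-y_l)$, where $\operatorname{clip}$ truncates to $[-1,1]$. Since it is also nonexpansive, it moves by at most $\sqrt N\rho$ when every clipped difference moves by at most $\rho$.

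Each cell meets at most $C$ classes. Call a point of the cell *exceptional* if it is within $\sqrt R\,\varepsilon_+$ of one of the following:

- the boundary of the cell;
- one of the at most $C$ hyperplanes across which $K(x)$ changes in the cell;
- the zero set of a nonconstant polynomial $x\mapsto(q_j^K-q_l^K)(t^0+x)-a\rho$, where $K$ meets the cell and $a$ is an integer with $|a|\le2/\rho$.

By the tube bound, exceptional points fill a fraction at most $CN^2k\varepsilon_+/\rho^2$ of each cell. This is negligible, so $\tilde x$ is exceptional with negligible probability. When it is not exceptional, $\tilde x$ and $x(\mathbf S)$ share a cell and $|\omega(\tilde x)-\omega(x(\mathbf S))|\le\sqrt N\rho$.

Fix $i$, and let $\bar\omega_i$ be the cell average of $\omega_i$. View $m_i$ as a function of $x$ that is constant on cells, and zero on unoccupied ones. Put

$$\Theta(x)=\{\omega_i(x)-\bar\omega_i(x)\}\{v_i-m_i(x)\}.$$

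This function is determined by $\mathcal H$, is bounded by one, and integrates to zero on each cell. So $|E\Theta(\tilde x)|\le E\|f-\bar f\|_1$, and by the preceding paragraph $E\Theta(x(\mathbf S))$ is negligible. It equals $E[w_i(v_i-m_i)]$, because $\bar\omega_i(x(\mathbf S))$ is determined by $\mathcal G$. The bounds are uniform in $i$, and summing proves the lemma. ∎

On $\{n_0\ge1\}$ we have $m_i=\hat p_i/n_0$, where $\hat p_i=P(S_i=0\mid\mathcal G)$. This vanishes when $S_i\notin B$, so Lemma 4 gives the first claim of Part 3.

For the second, let $p_i=1\{S_i\in B\}\theta_0(Z_i)/\theta_B(Z_i)$. Condition on $(\mathbf T,\mathcal P(\mathbf S))$ with $\max_i|T_i|\le e^{\sqrt N}$. The $S_i$ are then independent, and $\mathcal G$ takes $e^{O(\sqrt N)}$ values. Pinsker's inequality and superadditivity of mutual information for independent variables give

$$2\sum_iE(\hat p_i-p_i)^2\le\sum_iI(S_i;\mathcal G)\le I(\mathbf S;\mathcal G)=O(\sqrt N).$$

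Thus $N|m|^2\to E[\theta_0^2/\theta_B]/\pi_0^2$ in probability, and Lemma 4 transfers this limit to $w$. ∎

### S6 Proof of Theorem 2.2, Part 3

Let $\mathcal G'=(\mathcal G,\mathbf Z)$.

**Lemma 5.** *If $r\in L^2(P)$ is orthogonal to $\mathcal T_{\mathcal P}$ and $r_N=N^{-1/2}\sum_ir(S_i,Z_i)$, then $E[r_N\mid\mathcal G']\to0$ in $L^2$.*

*Proof.* By the central limit theorem and constancy of $Er_N^2$, the variables $r_N^2$ are uniformly integrable. It therefore suffices to prove convergence in $L^1$.

Let $I=\{s:s\ne s^*\}$. If $I$ is empty, then $r=0$. Otherwise set

$$X=\big((1\{S=s\})_{s\in I},\ (M_S-M_{S^*})T\big)\in\mathbb Z^I\times\mathbb R^R,\qquad\ell=|I|+R.$$

The coordinates of $X$ lie in $\mathcal T_{\mathcal P}$. Let $\mathcal F=(\mathbf Z,\mathcal P(\mathbf S))$ and $Y_N=\sum_iX_i+(0,\rho^2U)$. By (7), $\mathcal G'$ agrees with a function of $(\mathcal F,Y_N)$ with probability tending to one. So it suffices to show $E\|\mu\|_1\to0$, where $\mu$ is the density of the signed measure $E[r_N1\{Y_N\in dy\}\mid\mathcal F]$ with respect to counting measure times Lebesgue measure.

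Split the integral at the ball of radius $a\sqrt N$ about $E[Y_N\mid\mathcal F]$. The Chebyshev and Cauchy–Schwarz inequalities give, for $a\ge1$,

$$E\|\mu\|_1\le C/a+C(a\sqrt N)^{\ell/2}\big(E\|\mu\|_2^2\big)^{1/2}.$$

It remains to show that $N^{\ell/2}E\|\mu\|_2^2\to0$.

For $\omega\in[-\pi,\pi]^I\times\mathbb R^R$, define

$$\chi=E[e^{\mathrm i\omega'X}\mid\mathcal P(S),Z],\qquad\zeta=E[re^{\mathrm i\omega'X}\mid\mathcal P(S),Z],\qquad A(\omega)=E|\chi|^2.$$

Let $\hat u$ be the characteristic function of $(0,\rho^2U)$. Plancherel's identity and independence of the subjects yield

$$E\|\mu\|_2^2=(2\pi)^{-\ell}\int\big\{E|\zeta|^2A^{N-1}+(N-1)|E\zeta\bar\chi|^2A^{N-2}\big\}|\hat u|^2\,d\omega.\tag{8}$$

Let $\tilde X$ be a conditionally independent copy of $X$ given $(\mathcal P(S),Z)$. Orthogonality gives $E[r\mid\mathcal P(S),Z]=0$ and $E[r(X-\tilde X)]=0$. Hence, as $\omega\to0$,

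$$E|\zeta|^2\to0,\qquad E\zeta\bar\chi=E[re^{\mathrm i\omega'(X-\tilde X)}]=o(|\omega|).$$

Also $|E\zeta\bar\chi|\le C\min(1,|\omega|)$ for all $\omega$. Writing $\omega_x$ for the $\mathbb R^R$ component,

$$1-A(\omega)\ge\sum_{s\in I}E\Big[\frac{\theta_s\theta_{s^*}}{\theta_{\mathcal P(s)}}\big\{1-\cos\big(\omega_s+\omega_x'(M_s-M_{s^*})T\big)\big\}\Big]\ge c\min(1,|\omega|^2).$$

To check the last inequality, view the $s$th summand as a function of $(\omega_s,(M_s-M_{s^*})'\omega_x)\in[-\pi,\pi]\times\mathbb R^d$. Since $T$ has a density, this function has a positive definite Hessian at zero and is positive elsewhere. It has a positive limit at infinity by the Riemann–Lebesgue lemma. Finally, the columns of the matrices $M_s-M_{s^*}$ span $W$.

On $|\omega|\le1$, substitute $\omega=y/\sqrt N$ in (8). The integrand tends to zero and is dominated by $C(1+|y|^2)e^{-c|y|^2}$, so this region contributes $o(N^{-\ell/2})$. The remaining region contributes at most $CNe^{-cN}\rho^{-2R}$. ∎

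The bias bound follows from Theorem 2.1, since $\hat\lambda_0$ has zero bias. Because $\mathbf S$ and $\mathbf Z$ are independent given $\mathbf T$, we have $\sum_im_i\Phi(Z_i)=E[\hat\lambda_0\mid\mathcal G']$. Lemma 4 and the usual expansion of a sample mean give

$$\sqrt N(\hat\lambda-\lambda)=E\Big[N^{-1/2}\sum_i\varphi(S_i,Z_i)\ \Big|\ \mathcal G'\Big]+o_{L^2}(1).$$

Lemma 5 removes the contribution of $\varphi-\varphi_{\mathcal P}$. The sum $\sum_i\varphi_{\mathcal P}(S_i,Z_i)$ is a function of $(\mathcal F,n)$ plus $b'x(\mathbf S)$, so it is within $C\rho$ of a function of $\mathcal G'$. The stated expansion follows. ∎

### S7 Proof of Theorem 2.2, Parts 1 and 2

Let $\Delta=(\delta-\hat\lambda_0)1\{n_0\ge1\}$. Suppose $\psi\ge0$ is bounded, $T$ is bounded where $\psi>0$, and $\gamma\in\mathbb R^D$ is small. Then $\psi(z)e^{\gamma'M_sT(z)}P(ds,dz)$ is a constant $c_{\psi,\gamma}$ times a law in $\mathcal M$. Therefore

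$$\Big|E\Big[\Delta\,1\{n(\mathbf S)=n\}\,e^{\gamma't(\mathbf S)}\prod_i\psi(Z_i)\Big]\Big|\le c_{\psi,\gamma}^N\operatorname{Bias}(\delta).\tag{9}$$

For sets $E_1,\dots,E_N$, put $\psi_I=\sum_{j\in I}1_{E_j}$. Inclusion–exclusion (Ryser's formula) gives

$$\sum_{I\subset\{1,\dots,N\}}(-1)^{N-|I|}\prod_i\psi_I(Z_i)=\sum_{\text{permutations }\varpi}\ \prod_i1\{Z_i\in E_{\varpi(i)}\}.\tag{10}$$

*Part 1.* For symmetric $\delta$, the function

$$\Xi_\gamma(\mathbf z)=\sum_{\sigma:\,n(\sigma)=n}\Delta(\sigma,\mathbf z)\,P(\mathbf S=\sigma\mid\mathbf z)\,e^{\gamma't(\sigma)}$$

is symmetric in $\mathbf z$. By (9) and (10), it integrates to zero over every rectangle on which $T$ is bounded. Hence, almost surely, it vanishes for all small rational $\gamma$, and by continuity for all small $\gamma$.

The points $t(\sigma)$ are almost surely distinct. Indeed, if $\sigma_i\ne\sigma_i'$, then $t(\sigma)-t(\sigma')$ has the independent atomless summand $(M_{\sigma_i}-M_{\sigma_i'})T_i$. Distinct exponentials are linearly independent, so $\Delta=0$. Symmetrizing an arbitrary estimator preserves zero bias and does not increase its conditional variance, which gives the second claim.

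*Part 2.* We may pass to a subsequence that attains the lower limit and on which $\|\Delta\|_2=O(N^{-1/2})$; otherwise there is nothing to prove. Fix a nonzero

$$u=g(\mathcal P(S),Z)+c_S+b'M_ST$$

with mean zero and with $g$ taking finitely many values. Put $u_N=\sum_iu(S_i,Z_i)$. We show that $E[\Delta u_N]\to0$.

*Step 1: express $u_N$ through $t$.* Take a grid in $\mathbb R^d$ that refines the $\rho_0$-grid and whose cubes have diameter between $\varepsilon_-^2/2$ and $\varepsilon_-^2$. Partition $\{z:|T(z)|\le e^{\sqrt N}\}$ into at most $e^{CN}$ bins, according to the cube containing $T(z)$ and the values $(g(A,z))_{A\in\mathcal P}$. Let $\mathcal E$ be the event that all subjects fall in these bins; its complement has negligible probability.

On $\mathcal E$, let $\mathbf h$ be the histogram of the bins, which has at most $e^{CN^2}$ possible values. Let $\tau_i$ be the lower corner of the cube containing $T_i$. Consider

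$$y\mapsto\sum_ig(\Psi_i(\boldsymbol\tau,y),Z_i),$$

set to zero when $\Psi$ fails. By equivariance, this function depends on the data only through $\mathbf h$. Average it over balls of radius $\varepsilon_-$, add $\sum_sc_sn_s+b'y$, and call the result $\Gamma_{\mathbf h,n}(y)$. It is $CN/\varepsilon_-$-Lipschitz. On $\mathcal E$, its value at $t(\mathbf S)$ is within $CN$ of $u_N$. By Lemma 2, it equals $u_N$ outside an event of negligible probability.

*Step 2: approximate by exponentials.* On $\mathcal E$ we have $t(\mathbf S)\in[-Y,Y]^D$ with $Y=CNe^{\sqrt N}$. Fix $\kappa_0\in(\kappa_-,\kappa)$ and let $l=\lceil e^{\kappa_0N}\rceil$. The substitution

$$\tilde y_j=\frac{e^{y_j/(lY)}-\cosh(1/l)}{\sinh(1/l)}$$

maps this cube onto $[-1,1]^D$ and has a $CY$-Lipschitz inverse. Jackson's theorem gives a polynomial in $\tilde y$, of degree at most $l$, within $CNY/(l\varepsilon_-)=o(1)$ of $\Gamma_{\mathbf h,n}$.

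This polynomial is bounded by $CY$ on $[-1,1]^D$. Expansion in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^lY$. In the original variable it therefore has the form

$$\sum_ja_j(\mathbf h,n)e^{\gamma_j'y},\qquad|\gamma_j|\le1/Y,\qquad\sum_j|a_j(\mathbf h,n)|\le(Cl)^lY.$$

Let $G$ be this sum at $y=t(\mathbf S)$ on $\mathcal E$, and zero off $\mathcal E$. Step 1 and uniform integrability of $u_N^2/N$ give $\|u_N-G\|_2=o(\sqrt N)$. Thus $E[\Delta(u_N-G)]\to0$.

*Step 3: apply the bias bound.* Given a histogram, list its bins with multiplicity as $E_1,\dots,E_N$. The right side of (10) is then a positive integer times the indicator of that histogram. Also $c_{\psi_I,\gamma_j}\le2N$. Summing (9) over $I$, $j$, $\mathbf h$ and $n$ yields

$$|E[\Delta G]|\le\exp\big(CN^2+Cl\log l-e^{\kappa N}\big)\to0.$$

Hence $E[\Delta u_N]\to0$, and so

$$E[(\delta_N-\lambda)1\{n_0\ge1\}u_N]=E[(\hat\lambda_0-\lambda)1\{n_0\ge1\}u_N]+o(1)\to E[\varphi u].$$

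By Cauchy–Schwarz, $\liminf N\,E(\delta_N-\lambda)^2\ge(E\varphi u)^2/Eu^2$. Such functions $u$ are dense among the centered elements of $\mathcal T_{\mathcal P}$. Taking the supremum over them gives $V(\mathcal P)$. ∎

### S8 Proofs of the corollaries

*Corollary 2.3.* In the unrestricted model, $R(\mathcal P)=d(J+1-|\mathcal P|)$. The space $\mathcal T_{\mathcal P}$ is the orthogonal sum, over blocks $A$, of

$$\mathcal T_A=\{1\{S\in A\}(g(Z)+\ell_S(T)):\ g\in L^2,\ \ell_s\text{ affine}\}.$$

Only the anchor's block contributes to the projection of $\varphi$. This proves the first two claims.

Let $0\in B\subsetneq B'$, and let $\varphi_B$ be the projection of $\varphi$ onto $\mathcal T_B$. Since $\mathcal T_{B'}\subset\mathcal T_B\oplus\mathcal T_{B'\setminus B}$, the bound for $B'$ is at most that for $B$, with equality only if $\varphi_B\in\mathcal T_{B'}$. As $\varphi_B$ vanishes on a cohort of $B'\setminus B$, it must then equal an affine function $\ell_s(T)$ on each cohort $s$.

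The residual $\varphi-\varphi_B$ is orthogonal to affine functions on each cohort of $B$, which forces $\ell_s=0$ for $s\ne0$. It is also orthogonal to every $1\{S\in B\}g(Z)$, which forces $\Phi-\lambda=\pi_0\ell_0(T)$. ∎

*Corollary 3.1.* Let $E_1,\dots,E_d$ be the maximal subsets of $\{1,\dots,J\}$ not in $\mathcal A$. Take $D=d$, $T(z)=z$, and $M_s=\operatorname{diag}(1\{s\in E_j\})_{j\le d}$. Let $\beta=0$, so that we may take $Z\sim N(0,I_d)$ in every cohort, and let $\pi_1=\dots=\pi_J$.

Choose $\kappa$ with $d\kappa<\log(1+1/J)$. Then choose $\pi_0/\pi_1\le\epsilon$ so small that the anchor's prevalence has binary entropy $h_A<\kappa$ in every restricted study.

In the study with external cohorts $A$, a partition that separates two external cohorts has no block of probability above $J/(J+1)$. Its entropy is thus at least $\log(1+1/J)$, whereas the one-block partition has $F_\kappa\le d\kappa$. Only two candidates remain, and

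$$F_\kappa\big(\{\{0\},A\}\big)-F_\kappa\big(\{\{0\}\cup A\}\big)=h_A-\kappa\,\#\{j:A\subset E_j\}.$$

If $A\notin\mathcal A$, this difference is negative. The anchor is then a singleton, and $V=E\varphi^2$ is the anchor-only variance.

If $A\in\mathcal A$, the difference is positive and there is one block. Choose $s_0\in A$ and $s_j\in A\setminus E_j$. Write

$$\Phi-\lambda=\Phi^\perp+\sum_ja_jZ^{(j)},$$

with $\Phi^\perp$ orthogonal to the coordinates $Z^{(j)}$. Using the prevalences of the restricted study, define

$$\psi=\pi_1^{-1}\Big[1\{S=s_0\}\Phi^\perp+\sum_j1\{S=s_j\}a_jZ^{(j)}\Big].$$

Both $\varphi$ and $\psi$ have inner product $\operatorname{Cov}(\Phi,g)$ with $g(Z)$. Both are orthogonal to every $c_S$ and every $1\{S\in E_j\}Z^{(j)}$. They therefore have the same projection onto $\mathcal T_{\mathcal P_\kappa}$, and

$$V\le E\psi^2=\operatorname{Var}(\Phi)/\pi_1\le\epsilon\operatorname{Var}(\Phi)/\pi_0.\qquad∎$$

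## References

Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika* 66, 17–26.

Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20, 477–501.

Basu, S. and Lerario, A. (2021). Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.

Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* 19, 247–288.

Brazzale, A. R. and Davison, A. C. (2008). Accurate parametric inference for small samples. *Statist. Sci.* 23, 465–484.

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T. and Liu, T. (2016). Info-clustering: a mathematical theory for data clustering. *IEEE Trans. Mol. Biol. Multi-Scale Commun.* 2, 64–91.

Chen, J. and Liu, Y. (2013). Quantile and quantile-function estimations under density ratio model. *Ann. Statist.* 41, 1669–1692.

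Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Csiszár, I. and Narayan, P. (2004). Secrecy capacities for multiple terminals. *IEEE Trans. Inform. Theory* 50, 3047–3061.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51, 1510–1533.

Guha, S., Xu, M. and Li, Y. (2025). Enhancing inference for small cohorts via transfer learning and weighted integration of multiple datasets. arXiv:2505.07153.

Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* 9, 199–216.

Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *Proc. IEEE Globecom*, 99–102.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23, 824–835.

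Mattner, L. (1996). Complete order statistics in parametric models. *Ann. Statist.* 24, 1265–1282.

Narayanan, H. (1991). The principal lattice of partitions of a submodular function. *Linear Algebra Appl.* 144, 179–216.

Pfanzagl, J. (1993). Sequences of optimal unbiased estimators need not be asymptotically optimal. *Scand. J. Statist.* 20, 73–76.

Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85, 619–630.

Scarlett, J. and Cevher, V. (2017). Phase transitions in the pooled data problem. arXiv:1710.06766.

Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory* 19, 471–480.

Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.

Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.

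Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110, 910–922.
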